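# UZAWA ALGORITHMS WITHOUT AN INF-SUP CONDITION: UNIFORM VELOCITY CONVERGENCE UP TO DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence bounds for Uzawa algorithms depend on the inf-sup constant of the domain and are void when it vanishes. We determine when this dependence can be removed for the no-slip Stokes system with square integrable force and zero initial pressure. In dimensions two and three, the velocities of the classical and the augmented Lagrangian Uzawa algorithms converge in $H^1$ uniformly over all bounded open sets of volume at most one and all forces of norm at most one. No regularity, connectedness, or inf-sup condition is assumed. In every dimension $d\ge4$ the statement is false. We do not determine the best uniform rate. As applications in dimensions two and three, we obtain an error estimate that needs neither the continuous nor the discrete LBB condition, and a Brinkman law, along a subsequence, for arbitrary obstacles in a bounded region.

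**Key words.** Uzawa algorithms, augmented Lagrangian method, Stokes problem, inf-sup condition, capacity, Brinkman law

**AMS subject classifications.** 65N12, 65N22, 76D07, 35B27, 31B15

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set and let $\mathbf V=H_0^1(\Omega)^d$. Functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and for $t\ge0$ we set
$$a(u,v)=(\nabla u,\nabla v),\qquad a_t(u,v)=a(u,v)+t(\operatorname{div}u,\operatorname{div}v),\qquad |v|_t^2=a_t(v,v).$$
Let $\mathbf Z=\{v\in\mathbf V:\operatorname{div}v=0\}$. For $f\in L^2(\Omega)^d$, the Stokes velocity $u\in\mathbf Z$ is defined by
$$a(u,v)=(f,v)\qquad\text{for all }v\in\mathbf Z.\tag{1.1}$$

Bacuta [3] analyzed the Uzawa method (UM) [2] and the augmented Lagrangian Uzawa method (ALUM) [10] at the continuous level. For the Stokes system, with augmentation $\rho$ and relaxation $1+\rho$, the convergence factor is $(1-m^2)/(1+\rho m^2)$, where $m$ is the inf-sup constant of $\Omega$. This point of view yields algorithms that need no discrete LBB condition; see also [4, 8]. The continuous constant $m$ remains in the estimates. As observed in [3], it is hard to estimate. It is also arbitrarily small for long channels, and it vanishes for every bounded simply connected planar domain that is not a John domain [13].

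We ask whether $m$ can be removed too. On a fixed domain, the velocities converge even if $m=0$, by the spectral theorem. The question is whether a prescribed accuracy is reached after a number of steps that is *independent of the shape of the domain*. Equivalently, we ask whether the incompressible limit of the penalized problem is uniform over all domains of a given volume.

We prove that the answer is yes for $d=2,3$ and no for $d\ge4$. The obstruction is a system of thin hollow pipes that carries fluid over long distances while exerting little drag on the outer flow. The capacity of a pipe decays like a power of its radius if $d\ge4$, but only logarithmically if $d=3$. The logarithm turns out to exclude the obstruction in every three-dimensional geometry.

The closest earlier work replaces the $L^2$ pressure norm by a norm adapted to the geometry. The divergence equation on arbitrary domains is related to weighted Poincaré inequalities in [9]. Robust norms and preconditioners are given in [17] for slender domains and in [19] for periodic pillars, and a geometry-robust Nečas-type inequality is the subject of [18]. We need an estimate of this kind on all bounded open sets, and we prove it as an auxiliary result (Proposition 4.4). That estimate holds in every dimension, so it does not by itself decide our question, which concerns the algorithms without preconditioning.

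Several tools are adapted from elsewhere. Lemma 3.1(iv) is a Wiener-type estimate; see [16] for background on capacity. Lemma 3.2 is a variant of the capacitary Hardy inequality of [6], and its proof also uses killed Brownian motion, in resolvent form. Lemma 4.1 is Lerner's oscillation decomposition [14]. Solenoidal correctors around separated obstacles are classical [1, 15].

In section 2 we state the main theorem and deduce its consequences for the algorithms. Sections 3 and 4 contain the auxiliary estimates. The cases $d\le3$ and $d\ge4$ are settled in sections 5 and 6. Section 7 contains the applications.

We write $\lesssim$ for inequalities whose constant depends only on $d$. For Bogovskii's operator, the Nečas inequality, and local regularity of Stokes flows we refer to [11].

## 2. The Uzawa algorithms and the main result

**Algorithm 2.1** (UM if $\rho=0$, ALUM if $\rho>0$). *Let $\alpha>0$ and $p_0=0$. For $k=1,2,\dots$, define $u_k\in\mathbf V$ and $p_k$ by*
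$$a_\rho(u_k,v)=(f,v)-(p_{k-1},\operatorname{div}v),\quad v\in\mathbf V,\qquad p_k=p_{k-1}+\alpha\operatorname{div}u_k.$$

Let $u^t\in\mathbf V$ solve the penalized problem $a_t(u^t,v)=(f,v)$, $v\in\mathbf V$. Define
$$\varepsilon_d(t)=\sup\{|u-u^t|_t:\ \Omega\subset\mathbb R^d\text{ bounded and open},\ |\Omega|\le1,\ \|f\|\le1\}.$$
By scaling, every bounded open set satisfies
$$|u-u^t|_t\le\varepsilon_d(t)\,|\Omega|^{1/d}\|f\|.\tag{2.1}$$

**Theorem 2.2.** *The function $\varepsilon_d$ is finite and nonincreasing. Its limit as $t\to\infty$ is zero if $d=2,3$ and positive if $d\ge4$.*

**Theorem 2.3.** *Let $e_k$ be the supremum of $\|\nabla(u-u_k)\|$ over all bounded open $\Omega$ with $|\Omega|\le1$ and all $\|f\|\le1$.*

(i) *For the UM with $\alpha\le1$, we have $e_k\le\varepsilon_d(\alpha(k-1))$.*

(ii) *For the ALUM with $\alpha=\rho$, we have $e_k\le\varepsilon_d(k\rho)$.*

(iii) *If $d\le3$, $\rho\ge0$, and $0<\alpha<2(1+\rho)$, then $e_k\to0$.*

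(iv) *If $d\ge4$, then $e_k\ge\lim_{t\to\infty}\varepsilon_d(t)>0$ for all $k$, $\alpha$, and $\rho$.*

*Proof, assuming the limits in Theorem 2.2.* Define $T$ on $\mathbf V$ by $a(Tv,w)=(\operatorname{div}v,\operatorname{div}w)$. It is self-adjoint, $0\le T\le I$, and its kernel is $\mathbf Z$. The velocity $u$ is the projection of $u^0$ onto $\mathbf Z$, and
$$u^t=(I+tT)^{-1}u^0,\qquad u_k=r_k(T)u^0,\qquad r_k(\lambda)=\frac1{1+\rho\lambda}\Big(1-\frac{\alpha\lambda}{1+\rho\lambda}\Big)^{k-1}.$$
Let $\mu$ be the spectral measure of $u^0-u$. It is carried by $(0,1]$, and its mass is $\lesssim1$ by the Poincaré inequality. We have
$$|u-u^t|_t^2=\int\frac{d\mu}{1+t\lambda},\qquad\|\nabla(u-u_k)\|^2=\int r_k^2\,d\mu.$$
In particular, $\varepsilon_d$ is finite and nonincreasing.

In cases (i) and (ii), $r_k^2\le(1+t\lambda)^{-1}$ for the stated $t$. In case (iii), $|r_k|\le1$ and $r_k\to0$ uniformly on $[1/t,1]$, while $\mu((0,1/t])\le2\varepsilon_d(t)^2$. For (iv), note that
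$$e_k^2\ge\Big(\min_{[0,\lambda_0]}r_k^2\Big)\Big(\varepsilon_d(t)^2-\frac C{t\lambda_0}\Big).$$
Let $t\to\infty$ and then $\lambda_0\to0$. ∎

*Remark 2.4.* Some regularity of $f$ is necessary. If $f$ is only bounded in $\mathbf V^*$, then $\mu$ can be concentrated near the bottom of the positive spectrum of $T$, and uniformity fails in every dimension.

## 3. Equilibrium potentials

Let $\mathcal D_k$ be the set of half-open dyadic cubes of side $\ell(Q)=2^{-k}$. We write $\lambda Q$ for a concentric dilate and $\langle\cdot\rangle_Q$ for a mean value. With $\Delta_\Omega$ the Dirichlet Laplacian, set
$$J_k=4^k(4^k-\Delta_\Omega)^{-1},\qquad h_k=J_k1,\qquad U_k=1-h_k.$$
Thus $U_k$ is smooth in $\Omega$ and equals $1$ outside $\Omega$. For $x\in Q\in\mathcal D_k$, put
$$\theta(Q)=\theta_k(x)=\langle U_k\rangle_Q,\qquad W_k(x)=\sum_{j\ge k}\theta_j(x).$$
The number $\theta(Q)$ plays the role of the relative capacity of the complement of $\Omega$ near $Q$.

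Let $Y$ be the fundamental solution of $1-\Delta$. It is positive, radial, and decreasing, with $\int Y=1$ and $|\nabla Y|\lesssim(1+|x|^{-1})Y$. For $g\ge0$ we have $0\le J_0g\le Y*g$.

Let $\varphi$ be smooth and concave on $[0,1]$, with $\varphi(0)=\varphi'(1)=0$, and let $U=U_0$. For $\zeta\in C_c^\infty(\mathbb R^d)$, we may test the equation $(1-\Delta)U=0$ with $\varphi'(U)\zeta\in H_0^1(\Omega)$. This gives
$$\varphi(U)=Y*\big(-\varphi''(U)|\nabla U|^2+[\varphi(U)-U\varphi'(U)]\big).\tag{3.1}$$
Both densities are nonnegative. The identity holds almost everywhere, and by continuity at every point of $\Omega$.

**Lemma 3.1.** *Let $Q\in\mathcal D_k$ and $\lambda\ge1$.*

(i) *$0\le U_{k+1}\le U_k\le1$, and $U_k\to0$ locally uniformly in $\Omega$.*

(ii) *$\langle U_k\rangle_{\lambda Q}\le C_\lambda\operatorname{ess\,inf}_{\lambda Q}U_k$. In particular, $\theta$ is comparable on nearby cubes of equal size, and $\theta_k\lesssim U_k$ in $\Omega$.*

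(iii) *$\int_{\lambda Q}|\nabla U_k|^2\le C_\lambda\ell(Q)^{d-2}\theta(Q)$.*

(iv) *If $h_k(x)\ge\delta>0$, then $W_k(x)\le C_\delta$.*

(v) *$\int_{3Q\cap\{U_k\le1/2\}}U_{k+n}\lesssim4^{-n}\theta(Q)|Q|$ for $n\ge1$.*

*Proof.* Part (i) follows from the maximum principle and the resolvent identity
$$U_k-U_{k+n}=(4^n-1)J_kU_{k+n}.\tag{3.2}$$

For (ii) and (iii), scale to $k=0$. Inequality (ii) holds for all translates of $Y$ with one constant. By (3.1) it holds for $\varphi(U)$, and we let $\varphi$ tend uniformly to the identity. Testing the equation for $h=h_0$ with $h\zeta^2$ gives
$$\int|\nabla h|^2\zeta^2=\int Uh\zeta^2-\tfrac12\int(1-h^2)\Delta\zeta^2.$$
Since $1-h^2\le2U$, part (iii) follows from (ii).

If $x\in3Q$ and $h_k(x)\ge\delta$, the decay of $Y$ gives
$$J_k1_{\lambda Q}(x)\ge\delta/2\qquad\text{for some }\lambda=\lambda(\delta).\tag{3.3}$$
By (3.2) and (ii), $U_k(x)-U_{k+1}(x)\ge c_\delta\theta_{k+1}(x)$. The same holds at all finer levels, and summation gives (iv). For (v), integrate (3.2) over $\lambda Q$ and use the symmetry of $J_k$, (3.3) with $\delta=1/2$, and (ii). ∎

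**Lemma 3.2.** *Let $\gamma>0$. For $v\in C_c^\infty(\Omega)^d$,*
$$\sum_R\ell(R)^{-1}\int_{\partial R}|v|^2\le C_\gamma\|\nabla v\|^2,$$
*where the sum runs over the dyadic cubes whose parent $Q$ satisfies $\theta(Q)>\gamma$.*

*Proof.* Let $w=|v|$ and $g_k=4^k(4^k-\Delta_{\mathbb R^d})^{-1}w-J_kw$. Since $\sum_k4^k\xi^2(4^k+\xi)^{-2}\lesssim\xi$, the spectral theorem for the two Laplacians gives $\sum_k4^k\|g_k\|^2\lesssim\|\nabla w\|^2$.

We claim that $\langle w\rangle_{3Q}\le C_\gamma\langle g_k\rangle_Q$ if $Q\in\mathcal D_k$ and $\theta(Q)>\gamma$. Scale and translate so that $k=0$ and $Q$ is centered at $0$. Let $\Psi=\sum_i\cosh x_i/\cosh\lambda$, with $\lambda$ so large that $\Psi\le\gamma/2$ on $Q$. Let $b$ be the minimum of $Y*w$ on $[-\lambda,\lambda]^d$, so that $b\ge c_\gamma\langle w\rangle_{3Q}$. The function
$$g_0-b(U_0-\Psi)=[Y*w-b+b\Psi]+[bh_0-J_0w]$$
is annihilated by $1-\Delta$ in $\Omega$. The first bracket is nonnegative on $\mathbb R^d$, and the second belongs to $H_0^1(\Omega)$. By the weak maximum principle the function is nonnegative. Averaging over $Q$ proves the claim.

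Let $w_k$ be the convolution of $w$ with an even mollifier of radius $2^{-k}$. On $\overline Q$ we have $w_k\lesssim\langle w\rangle_{3Q}$, so the claim bounds the sum with $w_k$ in place of $|v|$. For $e=w-w_k$ we use the trace inequality
$$\ell^{-1}\|e\|_{L^2(\partial R)}^2\lesssim\ell^{-2}\|e\|_{L^2(R)}^2+\ell^{-1/2}|e|^2_{H^{3/4}(R)},\qquad\ell=\ell(R).$$
The sum of the right sides is at most a constant times
$$\int\sum_k\big(4^k+2^{k/2}|\xi|^{3/2}\big)\min\{1,4^{-k}|\xi|^2\}^2|\hat w|^2\,d\xi\lesssim\|\nabla w\|^2.\qquad∎$$

**Lemma 3.3.** *Let $s\in(0,1/2]$ and $\epsilon>0$. There are $\gamma_\epsilon>0$ and $C_\epsilon$, depending only on $d,s,\epsilon$, with the following property. Let $P\in\mathcal D_0$ satisfy $\theta(P)\le\gamma_\epsilon$. Let $w\in H_0^1(3P)^d$ satisfy $|w|\le1$ and $|w(x)-w(y)|\le|x-y|^{1/2}$. Then there is a bounded divergence-free $z\in H^1(\mathbb R^d)^d$, vanishing outside $5P$, such that*
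$$\|\nabla z\|^2\le C_\epsilon\theta(P),\qquad|w-z|\le\epsilon\ \text{ on }\Omega\cap\{U_0\ge s/2\}.$$

*Proof.* Write $U=U_0$. Fix a smooth concave $\varphi$ with $\varphi(y)=y$ for $y\le1$ and $\varphi(y)=3/2$ for $y\ge2$. For $t\le1/4$, (3.1) reads
$$t\varphi(U/t)=Y*(\nu_t+b_t),\qquad\nu_t=-t^{-1}\varphi''(U/t)|\nabla U|^2,\qquad0\le b_t\le3t/2.\tag{3.4}$$
The density $\nu_t$ vanishes outside $Z_t=\Omega\cap\{U<2t\}$. By lower semicontinuity, $Y*\nu_t\le3t/2$ everywhere.

Let $\Phi$ be radial, with $\Phi'(r)=r^{3-d}$ if $d\ge3$ and $\Phi'(r)=r\log(1/r)$ if $d=2$. It is a multiple of a fundamental solution of $\Delta^2$. The matrix $(\Delta I-\nabla^2)\Phi$ has the eigenvalues $(d-1)r^{2-d}$ and $r^{2-d}$ if $d\ge3$, and $\log(1/r)$ and $\log(1/r)-1$ if $d=2$.

Put $E_j=c(\Delta I-\nabla^2)(\zeta_j\Phi)$, where $\zeta_j$ is a cutoff that equals $1$ near $0$ and is supported in $B(0,2^{-j})$. For suitable $c$ and $c_1\in(0,1)$ depending only on $d$,
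$$c_1YI\le E_j\le YI\quad\text{near }0.\tag{3.5}$$
The columns of $E_j$ are divergence-free, and
$$|E_j|+|x||\nabla E_j|\le C_jY,\qquad|\hat E_j|\le C_j(1+|\xi|^2)^{-1}.$$

Set $\beta=1-c_1/2$ and choose $n$ with $\beta^n\le\epsilon$. For levels $t_0<\dots<t_n=s/4$ to be specified, define
$$v_0=w,\qquad v_j=v_{j-1}-z_j,\qquad z_j=\frac2{3t_j}E_j*(v_{j-1}\nu_{t_j}).$$
These fields vanish outside $5P$. Let $\varrho_j(x)=\min\{1,\operatorname{dist}(x,Z_{t_j})\}$. The kernel bounds give, by induction,
$$|v_j|\le C_j,\qquad|v_j(x)-v_j(y)|\le C_j\Big(\frac{|x-y|}{\varrho_j(x)}\Big)^{1/2}\quad\text{if }|x-y|<\varrho_j(x)/2,\tag{3.6}$$
with constants that do not depend on the levels.

We show by induction that $|v_j(x)|\le\beta^j$ when $x\in\Omega\cap5P$ and $U(x)\ge2t_j$. Put $\varrho=\varrho_{j-1}(x)>0$. If $\theta(P)/t_0$ is small, then $B(x,1)$ meets $Z_{t_0}$. Hence there is $x'\in Z_{t_{j-1}}$ with $|x-x'|\le2\varrho$.

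For small $\eta>0$ and $y\notin B:=B(x,\eta\varrho)$, we have $Y(x-y)\le C_\eta Y(x'-y)$. Evaluating (3.4) at $x'$ gives
$$\int_{\mathbb R^d\setminus B}Y(x-y)(\nu_{t_j}+b_{t_j})\,dy\le2C_\eta t_{j-1}.$$
Moreover $\int_BY(x-y)b_{t_j}\,dy\lesssim\eta t_j$, and the left side of (3.4) equals $3t_j/2$ at $x$. If $\eta$ and then $t_{j-1}/t_j$ are small, (3.5) therefore shows that
$$M=\frac2{3t_j}\int_BE_j(x-y)\nu_{t_j}(y)\,dy\qquad\text{satisfies}\qquad\tfrac23c_1I\le M\le I.$$
By (3.6),
$$|v_j(x)-(I-M)v_{j-1}(x)|\le C_j'\big(\eta^{1/2}+C_\eta t_{j-1}/t_j\big).$$
We choose $\eta$ and then $t_{j-1}/t_j$, depending only on $d$ and $j$, so that the right side is at most $c_1\beta^{j-1}/6$. This completes the induction and fixes the levels. We then choose $\gamma_\epsilon$.

Take $z=\sum_jz_j$. The bound on $\hat E_j$ and Lemma 3.1(iii) give
$$\|\nabla z_j\|^2\le C_\epsilon\int_{5P}(Y*\nu_{t_j})\,\nu_{t_j}\le C_\epsilon\theta(P).\qquad∎$$

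## 4. A network estimate for the pressure

In this section $q\in L^2(\Omega)$, and
$$\|\nabla q\|_{-1}=\sup_{v\in\mathbf V}\frac{(q,\operatorname{div}v)}{\|\nabla v\|}.$$
By the Riesz theorem there is a matrix field $G$ with $\|G\|=\|\nabla q\|_{-1}$ and $(q,\operatorname{div}v)=(G,\nabla v)$ for all $v\in\mathbf V$.

We use two standard facts about dyadic cubes. First, if $\alpha_S\ge0$ and $\sum_{S\subset Q}\alpha_S\le\Lambda|Q|$ for every dyadic $Q$, then
$$\sum_S\alpha_Sb_S\le\Lambda\int\sup_{S\ni x}b_S\,dx\qquad(b_S\ge0).\tag{4.1}$$
A family of cubes is a *Carleson family* if this hypothesis holds for the weights $|S|$ with $\Lambda\lesssim1$. Second, for such a family, duality and the maximal theorem give
$$\Big\|\sum_Sb_S1_S\Big\|^2\lesssim\sum_Sb_S^2|S|.\tag{4.2}$$

Let $\bar q_Q$ be a median of $q$ on $Q$, and set
$$\omega(Q)=\inf\big\{b:\ |3Q\cap\{|q-c|>b\}|\le2^{-d-2}|Q|\text{ for some }c\in\mathbb R\big\}.$$
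Then $|Q\cap\{|q-\bar q_Q|>2\omega(Q)\}|\le2^{-d-2}|Q|$. Also $|\bar q_Q-\bar q_{Q'}|\le2\omega(Q)$ for each neighbor $Q'$ of equal size.

**Lemma 4.1** (cf. [14]). *Every dyadic cube $R$ has a family $\mathcal S(R)\ni R$ of subcubes, with Carleson constant $2$, such that*
$$|\bar q_Q-\bar q_R|\le2\sum_{S\in\mathcal S(R),\,S\supset Q}\omega(S)\quad(Q\subset R),\qquad|q-\bar q_R|\le2\sum_{S\in\mathcal S(R)}\omega(S)1_S\quad\text{a.e. in }R.$$

*Proof.* Select the maximal $S\subset R$ having a child whose median differs from $\bar q_R$ by more than $2\omega(R)$. On at least a fraction $2^{-d-1}$ of each such $S$, we have $|q-\bar q_R|>2\omega(R)$. Hence the selected cubes have total volume at most $|R|/2$. If $Q$ is not strictly contained in one of them, then $|\bar q_Q-\bar q_R|\le2\omega(R)$. Repeat the selection in each $S$, and use the almost everywhere convergence of medians. ∎

We use two constants $\gamma\le1/4$ and $s\le1/2$ that depend only on $d$. The constant $\gamma$ is fixed in the proof of Lemma 4.3, independently of $s$. A dyadic cube is *free* if $\theta(Q)\le\gamma$ and *blocked* otherwise. By Lemma 3.1(i)–(ii), we can then choose $s$ so that every cube of level at least $k$ that meets
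$$F_k=\{U_k<s\}$$
is free. Let $\chi_k\in[0,1]$ be a fixed smooth function of $U_k$, equal to $1$ for $U_k\le s/2$ and to $0$ for $U_k\ge s$. For $P\in\mathcal D_k$, put
$$X(P)=\inf_c\int_{5P\cap F_k}|q-c|^2,\qquad X_\epsilon(P)=C_\epsilon\int_{5P\cap F_k}|G|^2+\epsilon^2X(P).$$
We may decrease $\gamma_\epsilon$ and increase $C_\epsilon$ below. The constants in $\lesssim$ never depend on $\epsilon$.

**Lemma 4.2.** *If $P\in\mathcal D_k$ and $\theta(P)\le\gamma_\epsilon$, then for some constant $c_P$,*
$$e_P:=\frac1{|P|}\int_{3P}\chi_k|q-c_P|\lesssim\langle|G|^{3/2}\rangle_{3P}^{2/3}+\Big(\frac{\theta(P)X_\epsilon(P)}{|P|}\Big)^{1/2}.$$

*Proof.* Scale to $k=0$ and write $\chi=\chi_0$. For small $\gamma_\epsilon$ we have $\int_P\chi\ge1/2$. Let $c_P$ be the $\chi$-weighted mean of $q$ on $3P$. Then $\int_{5P\cap F_0}|q-c_P|^2\lesssim X(P)$.

Let $g$ be $\operatorname{sign}(q-c_P)$ minus its mean on $3P$. Bogovskii's operator gives $w\in W_0^{1,2d}(3P)^d$ with $\operatorname{div}w=c_dg$. For a small $c_d>0$, Morrey's inequality shows that Lemma 3.3 applies to $w$. The field $v=\chi(w-z)$ belongs to $\mathbf V$, and
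$$c_de_P=(G,\nabla v)-\int(q-c_P)(w-z)\cdot\nabla\chi.$$
By Lemma 3.1(iii), $\|\nabla\chi\|^2_{L^2(5P)}\lesssim\theta(P)$. Since $|w-z|\le\epsilon$ wherever $\nabla\chi\ne0$, the last integral is $\lesssim\epsilon(\theta(P)X(P))^{1/2}$.

Next, $\nabla v-\chi\nabla w$ vanishes outside $5P\cap F_0$ and has squared norm at most $C_\epsilon\theta(P)$. Finally, $|(G,\chi\nabla w)|\lesssim\|G\|_{L^{3/2}(3P)}$. ∎

**Lemma 4.3.** *Let $q^\#(x)=\sup\{\omega(Q):Q\ni x\text{ is free}\}$, with $\sup\emptyset=0$. Then $\|q^\#\|\lesssim\|\nabla q\|_{-1}$.*

*Proof.* *Step 1: one cube.* Let $Q\in\mathcal D_k$ be free, and let $n=n(\epsilon)\ge1$ be large. Let $\mathcal P(Q)$ consist of the cubes $P\in\mathcal D_{k+n}$ in $3Q$ with $\langle U_k\rangle_P\le1/4$ and $\theta(P)\le\gamma_\epsilon$. We prove
$$\omega(Q)\lesssim C_\epsilon\langle|G|^{3/2}\rangle_{5Q}^{2/3}+\Big(\frac{\theta(Q)}{|Q|}\sum_{P\in\mathcal P(Q)}X_\epsilon(P)\Big)^{1/2}.\tag{4.3}$$

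Scale to $k=0$ and put $\delta=2^{-n}$. If $\langle U_0\rangle_P\le1/4$, then $U_0\le1/2$ on half of $P$. Lemma 3.1(ii) and (v) therefore give
$$\sum_{P\subset3Q,\ \langle U_0\rangle_P\le1/4}\theta(P)\delta^d\lesssim\delta^2\theta(Q).\tag{4.4}$$

Consider the rows of small cubes that cross $3Q$ in a coordinate direction. If a row contains a cube with $\langle U_0\rangle_P>1/4$, then the integral of $U_0+|\nabla U_0|$ over the row is at least $\delta^{d-1}/4$. By Lemma 3.1(iii) and (4.4), the fraction of rows not contained in $\mathcal P(Q)$ is $\lesssim\gamma^{1/2}+\delta/\gamma_\epsilon$.

Choose $x,x'\in3Q$ independently and uniformly. Join their small cubes by changing one coordinate at a time. This uses $d$ rows, each uniformly distributed. Outside an event of probability
$$\lesssim\gamma^{1/2}+\gamma_\epsilon/s+\delta/\gamma_\epsilon,$$
all these rows lie in $\mathcal P(Q)$ and $\chi_n(x)=\chi_n(x')=1$. We choose $\gamma$, then $\gamma_\epsilon$, and then $n$ so that this probability is at most $3^{-d}2^{-d-3}$.

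Adjacent cubes of $\mathcal P(Q)$ satisfy $|c_P-c_{P'}|\le2(e_P+e_{P'})$. Hence the expectation of $|q(x)-q(x')|$, restricted to the good event, is $\lesssim\delta^{d-1}\sum_{\mathcal P(Q)}e_P$. By Markov's inequality and Fubini's theorem, the same bound holds for $\omega(Q)$. Insert Lemma 4.2. Hölder's inequality handles its first term. For the second term, (4.4) gives
$$\delta^{d-1}\sum_P\big(\delta^{-d}\theta(P)X_\epsilon(P)\big)^{1/2}\le\delta^{-1}\Big(\sum_P\theta(P)\delta^d\Big)^{1/2}\Big(\sum_PX_\epsilon(P)\Big)^{1/2}\lesssim\Big(\theta(Q)\sum_PX_\epsilon(P)\Big)^{1/2}.$$
This proves (4.3).

*Step 2: summation.* There is $K\lesssim1$ such that
$$W_k\le K\quad\text{on }5P\cap F_{k+n},\qquad P\in\mathcal P(Q).\tag{4.5}$$
Indeed, $P$ contains a point with $U_k\le1/4$, so Lemma 3.1(ii) and (iv) bound the levels from $k$ to $k+n$. The remaining levels are bounded by Lemma 3.1(iv) on $F_{k+n}$.

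Since $\sum_k\theta_k1_{\{W_k\le K\}}\le K$, estimate (4.3) and the maximal theorem give
$$\|q^\#\|^2\lesssim C_\epsilon\|G\|^2+\epsilon^2\Sigma,\qquad\Sigma=\sum_{Q\text{ free}}\theta(Q)\sum_{P\in\mathcal P(Q)}X(P).\tag{4.6}$$

For small $\gamma_\epsilon$, the set $F_{k+n}$ fills half of each $P'\in\mathcal D_{k+n}$ contained in $5P$. Lemma 4.1, (4.2), and the comparison of neighboring medians give
$$X(P)\lesssim\sum_{P'\subset5P}\ \sum_{S\in\mathcal S(P'),\ S\cap F_{k+n}\ne\emptyset}\omega(S)^2|S|.$$
All these cubes $S$ are free. A given $P'$ arises from boundedly many pairs $(Q,P)$, and $\theta(Q)\lesssim\theta_k$ on $P'$. Thus $\Sigma\lesssim\sum_S\alpha_S\omega(S)^2$, where $\alpha_S=|S|\sum_{P'}\theta_k|_{P'}$ and the sum runs over those $P'$ for which $S$ occurs.

Fix a dyadic cube $Q_0$ and consider $\sum_{S\subset Q_0}\alpha_S$.

- By (4.5), the terms with $P'\subset Q_0$ contribute at most $4\int_{Q_0}\sum_k\theta_k1_{\{W_k\le K\}}\le4K|Q_0|$.
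- If $P'\supsetneq Q_0$ contributes, then $W_k\le K$ at some point of $Q_0$. The corresponding values $\theta_k$ are constant on $Q_0$, so they sum to at most $K$. These terms contribute at most $2K|Q_0|$.

By (4.1), $\Sigma\lesssim\|q^\#\|^2$. Since $\omega(Q)\lesssim\langle|q|\rangle_{3Q}$, the norm $\|q^\#\|$ is finite. Taking $\epsilon$ small in (4.6) completes the proof. ∎

We now define the network. A *root* is a free cube whose parent is blocked. For a free cube $Q$, let $R(Q)$ be the smallest root containing it. It exists because all large cubes are blocked. For $x\in\Omega$, all small cubes containing $x$ are free and have the same root, which we denote by $R(x)$.

An *edge* is a pair $e=(R,Q)$, where $R$ is a root and $Q$ is a free cube of equal size sharing a face with $R$. It joins the nodes $R$ and $R(Q)$ and has weight $|R|$. For a function $c$ on the roots, set
$$Ic(x)=c_{R(x)},\qquad\partial_ec=c_R-c_{R(Q)},\qquad\mathcal E(c,c')=\sum_{e=(R,Q)}|R|\,\partial_ec\,\partial_ec'.$$

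The following observation is used twice. Let $Q',Q''$ be free cubes of equal size with a common face and with different roots, and let $R=R(Q')$ be the smaller root. The ancestor $Q$ of $Q''$ with $\ell(Q)=\ell(R)$ is free and has root $R(Q'')$. Therefore
$$(R,Q)\text{ is an edge joining }R(Q')\text{ to }R(Q''),\text{ and the common face lies in }\partial R\cap\partial Q.\tag{4.7}$$

**Proposition 4.4.** *The following statements hold for every bounded open set and every $d\ge2$.*

(i) *The roots form a Carleson family. The edges at a root $R$ have total weight $\lesssim|R|$.*

(ii) *The medians $\bar q=(\bar q_R)$ satisfy $\|q-I\bar q\|^2+\mathcal E(\bar q,\bar q)\lesssim\|\nabla q\|_{-1}^2$.*

(iii) *For $v\in C_c^\infty(\Omega)^d$ and any $c$,*
$$|(Ic,\operatorname{div}v)|\lesssim\|\nabla v\|\Big(\sum_{e=(R,Q):\ v|_{\partial R}\not\equiv0}|R|(\partial_ec)^2\Big)^{1/2}.$$

*Proof.* (i) For a root $R\in\mathcal D_k$, the set $R\cap\{U_k\le1/2\}$ fills half of $R$. These sets have bounded overlap. Indeed, at a point lying in several of them, Lemma 3.1(iv) bounds $W_k$ at the coarsest level, and every further root adds at least $\gamma$ to that sum through its parent. This gives the Carleson property. The second assertion follows because every edge at $R$ has its first cube in $3R$, with side at most $\ell(R)$.

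(ii) Let $H_R=\sum\omega(S)1_S$, where the sum runs over the free $S\in\mathcal S(R)$ with $R(S)=R$. Lemma 4.1 gives $|q-I\bar q|\le2H_R$ where $R(x)=R$. It also gives
$$|\partial_e\bar q|\le2\omega(R)+2\inf_QH_{R(Q)},\qquad e=(R,Q).$$
By (i), the cubes $Q$ occurring in edges form a Carleson family. By (4.1) and (4.2), the left side of (ii) is $\lesssim\sum\omega(S)^2|S|$, summed over the cubes that occur in some $H_R$. These cubes form a Carleson family too, because such a cube $S\subset Q_0$ has its root inside $Q_0$ or has the root $R(Q_0)$. Now apply (4.1) and Lemma 4.3.

(iii) Near the support of $v$, the function $Ic$ is constant on the cubes of a sufficiently fine level. Apply the divergence theorem on these cubes and group the faces by (4.7). This gives
$$|(Ic,\operatorname{div}v)|\le\sum_{e=(R,Q)}|\partial_ec|\int_{\partial R\cap\partial Q}|v|.$$
The Cauchy–Schwarz inequality and Lemma 3.2 complete the proof. ∎

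## 5. Uniform convergence in dimensions two and three

Throughout this section $d\le3$ and $|\Omega|\le1$, so every free cube has level at least $0$. The dimension enters only through the next lemma.

**Lemma 5.1.** *There is $\beta>0$ with the following property. If $0<\delta\le1/2$ and $\theta(Q)\log(1/\delta)\le\beta$, then for some $\sigma\in[4,5]$ the surface $\partial(\sigma Q)$ misses the closure of every blocked cube $P$ with $\delta\ell(Q)\le\ell(P)\le\ell(Q)$.*

*Proof.* Scale to $\ell(Q)=1$, and suppose that there is no such $\sigma$. For each $P$, the values of $\sigma$ for which $\partial(\sigma Q)$ meets $\overline P$ lie in an interval of length $2\ell(P)$. These intervals cover $[4,5]$. By the Vitali lemma there are blocked cubes $P_i\subset7Q$ with disjoint intervals and $\sum\ell(P_i)\simeq1$.

Let $\nu=\sum_i\ell(P_i)|P_i|^{-1}1_{P_i}$. Since the intervals are disjoint,
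$$\int_{B(x,r)}\nu\lesssim r\min\{1,r/\delta\}^{d-1}.$$
For $d\le3$ we have $Y\lesssim|x|^{-1}$, and hence $\|\nu\|_{H^{-1}(\mathbb R^d)}^2=\int(Y*\nu)\nu\lesssim\log(1/\delta)$. On the other hand, $\langle U_0\rangle_{P_i}\ge\theta(P_i)>\gamma$. Lemma 3.1 now gives
$$1\lesssim\int U_0\nu\lesssim\|U_0\|_{H^1(9Q)}\|\nu\|_{H^{-1}(\mathbb R^d)}\lesssim\big(\theta(Q)\log(1/\delta)\big)^{1/2}.$$
This is impossible if $\beta$ is small. ∎

Call an edge $(R,Q)$ with $R\in\mathcal D_k$ *$K$-shallow* if $\sum_{j=0}^k\theta_j\le K$ on $R$. We show that a potential flow in the network with small divergence has little energy on the shallow edges.

**Lemma 5.2.** *For every $K\ge1$ and $\epsilon>0$ there is $\eta>0$, independent of $\Omega$, with the following property. Suppose that $\mathcal E(c,c)\le1$, that $g\in C_c^\infty(\Omega)$ with $\|g\|\le\eta$, and that*
$$\mathcal E(c,c')=(g,Ic')\qquad\text{whenever }\mathcal E(c',c')<\infty.\tag{5.1}$$
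*Then the sum of $|R|(\partial_ec)^2$ over the $K$-shallow edges is at most $\epsilon$.*

*Proof.* Put $\delta_n=2^{-(3d+1)n}$. Let $n_0$ be large. Since the harmonic series diverges, we can choose $n_1$ with
$$\sum_{n=n_0}^{n_1}\frac\beta{\log(1/\delta_n)}>K.\tag{5.2}$$

*Step 1: large roots.* For any edge $e$, let $c'$ be the truncation of $c$ between its two values on $e$, shifted to have minimum zero. Then (5.1) gives $|R|(\partial_ec)^2\le|\partial_ec|\,\eta$, and so $|R|(\partial_ec)^2\le\eta^2/|R|$. There are $\lesssim2^{dk}$ free cubes of level $k$. Hence the edges of level at most $n_1$ contribute $\lesssim2^{2dn_1}\eta^2$.

*Step 2: a local estimate.* Let $e$ be $K$-shallow, with first cube $R$ of level greater than $n_1$. By (5.2), there is $n\in[n_0,n_1]$ such that the $n$th ancestor $Q$ of $R$ satisfies $\theta(Q)\log(1/\delta_n)\le\beta$. Take $\sigma$ from Lemma 5.1.

If $n_0$ is large, all dyadic cubes of side $\ell(Q)$ in $7Q$ are free. Call their roots *ambient*, and let $[b_-,b_+]$ be the smallest interval containing the ambient values of $c$. Put $o(Q)=b_+-b_-$. Call a root *inner* if it is smaller than $Q$ and its closure lies in the interior of $\sigma Q$.

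A node joined to an inner root is either ambient or smaller than $Q$. In particular, both endpoints of $e$ are inner or ambient. Call an edge *cut* if one endpoint is inner and the other, $R'$, is neither inner nor ambient. Then $\overline{R'}$ meets $\partial(\sigma Q)$. The parent of $R'$ is blocked, so $\ell(R')<\delta_n\ell(Q)$ by the choice of $\sigma$. The volumes of all dyadic cubes of such sizes that touch $\partial(\sigma Q)$ sum to $\lesssim\delta_n|Q|$. By Proposition 4.4(i),
$$\text{the cut edges have total weight }\lesssim\delta_n|Q|.\tag{5.3}$$

The interval between the two values of $c$ on $e$ has at most two parts outside $[b_-,b_+]$. Let $J$ be the longer part and let $\tau\ge0$ be its length. Then
$$|\partial_ec|\le2\tau+o(Q).\tag{5.4}$$
The function $\psi(y)=\int_{b_-}^y1_J$ is nondecreasing, is bounded by $\tau$, and vanishes at all ambient values. Use (5.1) with $c'=\psi(c)$ on the inner roots and $c'=0$ elsewhere. Every edge that is not cut contributes a nonnegative amount, and $e$ contributes at least $|R|\tau^2$.

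Let $\mathcal E_Q$ be the energy of $c$ on the edges whose first cube lies in $7Q$. By (5.3),
$$|R|\tau^2\lesssim\tau|Q|^{1/2}\|g\|_{L^2(7Q)}+\tau(\delta_n|Q|\,\mathcal E_Q)^{1/2}.$$
Since $|Q|=2^{dn}|R|$, this gives
$$|R|\tau^2\lesssim2^{dn}\big(\|g\|_{L^2(7Q)}^2+\delta_n\mathcal E_Q\big).\tag{5.5}$$

*Step 3: summing (5.5).* Fix $n$. We claim that a point lies in at most $CK2^{2dn}$ of the cubes $7Q$, counted once for each edge. Each level accounts for $\lesssim2^{dn}$ edges. Each $Q$ contains the blocked parent of $R$, so $\theta(Q)\ge\gamma2^{-dn}$. Among finitely many cubes $7Q$ containing the point, take a smallest one. By Lemma 3.1(ii), its ancestors at the other levels have $\theta\gtrsim2^{-dn}$. Its edge is $K$-shallow, so there are $\lesssim K2^{dn}$ levels. This proves the claim, and therefore
$$\sum_e|R|\tau^2\lesssim K\sum_{n=n_0}^{n_1}2^{3dn}(\eta^2+\delta_n)\lesssim K2^{3dn_1}\eta^2+K2^{-n_0}.$$

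*Step 4: the ambient oscillation.* Each root strictly inside $Q$ lies in a maximal blocked subcube $P$ of $Q$, and $\gamma|P|\le\int_PU_j$, where $j$ is the level of $Q$. By Proposition 4.4(i), the volumes of these roots sum to $\lesssim\theta(Q)|Q|\lesssim|Q|/n_0$.

By (4.7), $o(Q)^2\lesssim\sum(\partial_{e'}c)^2$. Here the sum runs over boundedly many edges $e'$ whose first cube $R'$ satisfies $\ell(R')\ge\ell(Q)$ and $\partial R'\cap7Q\ne\emptyset$. For a fixed $R'$, the volumes of all such cubes $Q$ sum to $\lesssim|R'|$. Hence
$$\sum_e|R|\,o(Q)^2\lesssim\mathcal E(c,c)/n_0.$$

By (5.4), the shallow energy is $\lesssim n_0^{-1}+K2^{-n_0}+K2^{3dn_1}\eta^2$. We choose $n_0$, then $n_1$, and then $\eta$. ∎

The next result takes the place of the inf-sup condition.

**Theorem 5.3.** *Let $d\le3$ and $\epsilon>0$. There is $\eta=\eta(d,\epsilon)>0$ such that the following holds for every bounded open $\Omega$ with $|\Omega|\le1$. If $v\in\mathbf V$ satisfies $\|\nabla v\|\le1$ and $\|\operatorname{div}v\|\le\eta$, then there is $v'\in\mathbf Z$ with*
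$$\|\nabla v'\|\le\|\nabla v\|+\epsilon,\qquad\|v-v'\|\le\epsilon.$$

*Proof.* By density we may assume that $v\in C_c^\infty(\Omega)^d$. It suffices to prove the assertion with $C\epsilon$ in place of $\epsilon$, for $\epsilon<1/2$.

The function $h=h_0$ is positive in $\Omega$ and satisfies $-\Delta h=1-h$. Testing with $|v|^2/h$ gives
$$\int|v|^2\frac{1-h}h+\int|v|^2|\nabla\log h|^2=\int\nabla|v|^2\cdot\nabla\log h.$$
Consequently
$$\big\||v|\nabla\log h\big\|\le2,\qquad\int_{\{h\le\delta\}}|v|^2\le2\delta\quad(\delta\le1/2).\tag{5.6}$$

Let $n=\lceil\epsilon^{-4}\rceil$. We construct numbers $\delta_1>\delta_2>\cdots$ and $\sigma_1\ge\sigma_2\ge\cdots$, starting from $\delta_1=\sigma_1=\epsilon^2$. Given $\delta_i$ and $\sigma_i$, choose $\delta_{i+1}>0$ and a smooth $\varphi_i$ with values in $[0,1]$ such that
$$\varphi_i=0\text{ on }[0,\delta_{i+1}],\qquad\varphi_i=1\text{ on }[\delta_i,1],\qquad|y\varphi_i'(y)|\le\sigma_i.$$
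Set $v_i=\varphi_i(h)v$. By Lemma 3.1(ii) and (iv), every edge $(R,Q)$ with $v_i|_{\partial R}\not\equiv0$ is $K_i$-shallow, where $K_i$ depends only on $\delta_{i+1}$. Choose $\sigma_{i+1}\le\sigma_i$ so that $3\sigma_{i+1}$ is admissible as $\eta$ in Lemma 5.2 for the parameters $K_i$ and $\epsilon^4$.

These choices do not depend on $\Omega$ or $v$. Take $\eta=\sigma_{n+1}$. By (5.6),
$$\|\nabla v_i\|\le\|\nabla v\|+2\sigma_i,\qquad\|\operatorname{div}v_i\|\le3\sigma_i,\qquad\|v-v_i\|\le2\epsilon\qquad(i\le n+1).\tag{5.7}$$
The sets $\{\delta_{i+2}<h<\delta_i\}$ overlap at most twice. Hence, for some $i\le n$,
$$\|\nabla(v_{i+1}-v_i)\|\le(2/n)^{1/2}+4\sigma_1\lesssim\epsilon^2.\tag{5.8}$$

Put $g=\operatorname{div}v_{i+1}$. By Proposition 4.4(iii) and the Riesz theorem, (5.1) has a solution $c$ with $\mathcal E(c,c)\lesssim1$. Lemma 5.2, applied to a fixed multiple of $c$, bounds its $K_i$-shallow energy by $C\epsilon^4$. Proposition 4.4(iii) and (5.8) now give
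$$\mathcal E(c,c)=(Ic,\operatorname{div}v_i)+(Ic,\operatorname{div}(v_{i+1}-v_i))\lesssim\epsilon^2.$$
For every $q\in L^2(\Omega)$, Proposition 4.4(ii) yields
$$|(q,g)|=|(q-I\bar q,g)+\mathcal E(c,\bar q)|\lesssim\epsilon\|\nabla q\|_{-1}.$$

The Riesz representatives of the functionals $(q,\operatorname{div}\cdot)$ are dense in $\mathbf Z^\perp$. Thus the $a$-orthogonal projection $v'$ of $v_{i+1}$ onto $\mathbf Z$ satisfies $\|\nabla(v_{i+1}-v')\|\lesssim\epsilon$. The assertion follows from (5.7) and the Poincaré inequality. ∎

*Proof of Theorem 2.2 for $d\le3$.* Let $\|f\|\le1$ and $\mathcal J(v)=\|\nabla v\|^2-2(f,v)$. The field $u$ minimizes $\mathcal J$ on $\mathbf Z$, and $u^t$ minimizes $\mathcal J+t\|\operatorname{div}\cdot\|^2$ on $\mathbf V$. Therefore
$$|u-u^t|_t^2=\mathcal J(u)-\mathcal J(u^t)-t\|\operatorname{div}u^t\|^2\le\mathcal J(v')-\mathcal J(u^t)\qquad\text{for all }v'\in\mathbf Z.$$
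We have $\|\nabla u^t\|\lesssim1$ and $\|\operatorname{div}u^t\|\lesssim t^{-1/2}$. For $t\ge t(d,\epsilon)$, Theorem 5.3 supplies $v'$ for which the right side is $\lesssim\epsilon$. ∎

## 6. Failure in higher dimensions

We prove Theorem 2.2 for $d\ge4$. Suppose, to the contrary, that $\varepsilon_d(t)\to0$. We place hollow cylinders in a uniform flow and connect their interiors by thin pipes. Small holes at the stagnation points then create a pressure difference that the penalized problem cannot sustain.

The parameters are chosen in this order: $\tau$ small, $\Lambda$ large, $\kappa$ small, and $n$ large. The constants in $\lesssim$ are independent of all four.

### 6.1. The geometry

Write $x=(y,x_d)$ with $y\in\mathbb R^{d-1}$. Let $\mathcal X$ be the set of points
$$x=2\Lambda\Big(\sum_{i=0}^{n-1}3^i\omega_i+3^nz\Big),\qquad\omega_i\in\{0\}\times\{0,1\}^{d-1},\quad z\in\{0\}\times\{0,\dots,M-1\}^{d-1}.$$
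There are $N=(2^nM)^{d-1}$ of them. Put $L=2\Lambda3^nM$. The ratio $N\Lambda/L^{d-2}$ is a constant multiple of $M\Lambda^{3-d}(2^{d-1}/3^{d-2})^n$, and $2^{d-1}<3^{d-2}$. For large $\Lambda$ we can therefore choose $M$ so that
$$\tau^2L^{d-2}\le N\Lambda\le2\tau^2L^{d-2}.\tag{6.1}$$

The *leaf* at $x\in\mathcal X$ is the open $1$-neighborhood of the segment $[x,x+\Lambda e_d]$. Let $x^{(0)}=x$. For $1\le j\le n$, obtain $x^{(j)}$ from $x$ by setting $\omega_0,\dots,\omega_{j-1}$ to zero and subtracting $\Lambda3^je_1$. A *pipe* of level $j$ is the open neighborhood of $[x^{(j-1)},x^{(j)}]$ of radius $r_j=2^j/\Lambda$. There are $N2^{-(d-1)(j-1)}$ such pipes, each of length $\simeq\Lambda3^j$.

Let $D$ be the union of the leaves and pipes. It lies in $\{x_1<1\}$, and the pipes stay at distance $\gtrsim\Lambda$ from the middle third of every leaf. Let $\Omega_0=B(0,CL)\setminus\overline D$, with $C=C(d)$ large. This set contains an open cube $\Omega^+\subset\{x_1>1\}$ of side $\simeq L$ whose base lies in $\{x_1=1\}$ and extends well beyond all the leaves.

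Let $\bar u\in C_c^\infty(B(0,CL))^d$ be a dilate of a fixed divergence-free field, equal to $e_1$ within distance $L$ of $D$. Put $f=-\Delta\bar u$, so that $L^2\|f\|^2\simeq L^{d-2}$.

### 6.2. The flow past the closed system

In this section $(u_0,p_0)$ denotes the Stokes solution in $\Omega_0$. The pressure is locally square integrable, and $-\Delta u_0-\nabla p_0=f$.

Let $(\phi,\pi)$ be the classical decaying solution of $\Delta\phi+\nabla\pi=0$, $\operatorname{div}\phi=0$ outside the unit ball of $\mathbb R^{d-1}$, with $\phi=e_1$ on the ball. Explicitly,
$$\phi=(\Delta I-\nabla^2)\Phi\,e_1,\qquad\pi=\partial_1\Delta\Phi,\qquad\Phi'(r)=\frac{(d-1)r^{4-d}-(d-3)r^{2-d}}{2(d-2)}.$$
Set $\pi=0$ in the ball, and regard $(\phi,\pi)$ as a flow in $\mathbb R^d$ independent of $x_d$. With $\Sigma=\nabla\phi+\pi I$, we have $|\phi|+|y||\Sigma|\lesssim(1+|y|)^{3-d}$. At the stagnation point $y=e_1$, the exterior limits are
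$$\nabla\phi=0,\qquad-\pi=p_*:=\frac{(d-1)(d-3)}{d-2}>0.\tag{6.2}$$

Let $\zeta$ be the product of two cutoffs. The radial one equals $1$ for $|y|\le\Lambda/4$ and $0$ for $|y|\ge\Lambda/2$. The axial one is supported in $0<x_d<\Lambda$ and equals $1$ on $[\sqrt\Lambda,\Lambda-\sqrt\Lambda]$. Direct integration gives
$$\int(|\phi|^2+|y|^2|\Sigma|^2)|\nabla\zeta|^2\lesssim\sqrt\Lambda,\qquad\int|\Sigma||\nabla\zeta|\lesssim\Lambda.\tag{6.3}$$
Define
$$w=\bar u-\sum_{x\in\mathcal X}(\zeta\phi)(\cdot-x),\qquad\tilde p=-\sum_{x\in\mathcal X}(\zeta\pi)(\cdot-x).$$
The summands are supported in disjoint cubes $K_x$ of side $2\Lambda$, and $\|\tilde p\|^2\lesssim N\Lambda$.

Let $v\in H_0^1(\Omega_0)^d$. Since $\operatorname{div}\Sigma=0$ outside the cylinder, the leaf at $x$ contributes
$$\int v\cdot\Sigma\nabla\zeta-\int(\phi\otimes\nabla\zeta):\nabla v$$
to the residual $a(w,v)+(\tilde p,\operatorname{div}v)-(f,v)$, in coordinates centered at $x$. Split $v$ into its mean on $K_x$ and the remainder. By (6.3) and the Hardy–Poincaré inequality with weight $|y|^{-2}$, which is valid since $d-1\ge3$, the residual is
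$$\lesssim(N\sqrt\Lambda)^{1/2}\|\nabla v\|+\Lambda\sum_x|\langle v\rangle_{K_x}|.$$

A ball of radius $\Lambda3^j$, $j\le n$, contains $\lesssim2^{(d-1)j}$ points of $\mathcal X$. A larger ball, of radius $r$, contains $\lesssim N(r/L)^{d-1}$ of them. Hence the Newtonian potential of $\Lambda^{-2}\sum_x1_{K_x}$ is $\lesssim1+\tau^2\Lambda^{d-3}$. By the Schur test,
$$\Lambda^{d-2}\sum_x|\langle v\rangle_{K_x}|^2\lesssim(1+\tau^2\Lambda^{d-3})\|\nabla v\|^2.$$
The residual therefore has norm $\lesssim(\tau+\Lambda^{-1/4})(N\Lambda)^{1/2}$.

We must still make $w$ vanish on the pipes and on the ends of the leaves. For each of these tubes, take a cutoff that equals $1$ on it and is supported in the tube of twice the radius. Let $\psi$ be the maximum of these cutoffs. Then
$$\|\nabla\psi\|^2\lesssim N\sqrt\Lambda+\sum_jN2^{-(d-1)j}\Lambda3^jr_j^{d-3}\lesssim N\sqrt\Lambda+N\Lambda^{4-d}\sum_j(3/4)^j.\tag{6.4}$$
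The fields $w$ and $\nabla w$ are bounded. The set where $\psi\nabla w\ne0$ involves only the leaf ends and the pipes of level one, so its volume is $\lesssim N\sqrt\Lambda$. Thus $\tilde u=(1-\psi)w$ belongs to $H_0^1(\Omega_0)^d$ and satisfies the same residual bound, and $\|\operatorname{div}\tilde u\|^2\lesssim N\sqrt\Lambda$.

Compare $\tilde u$ with the penalized solution in $\Omega_0$, and then use (2.1) and (6.1). For every $t>0$ we obtain
$$\|\nabla(u_0-\tilde u)\|\lesssim\big(\tau+\Lambda^{-1/4}+t^{-1/2}+t^{1/2}\Lambda^{-1/4}+\varepsilon_d(t)/\tau\big)(N\Lambda)^{1/2}.$$
Because $\varepsilon_d(t)\to0$, we can choose $t$ and then $\Lambda$ so that the right side is $\lesssim\tau(N\Lambda)^{1/2}$. Apply the Nečas inequality on $\Omega^+$. After adding a constant to $p_0$, we get
$$\|\nabla(u_0-\tilde u)\|^2+\|p_0-\tilde p\|^2_{L^2(\Omega^+)}\lesssim\tau^2N\Lambda.\tag{6.5}$$

Each leaf carries $\simeq\Lambda$ disjoint unit balls with centers $x+e_1+\lambda e_d$, where $\Lambda/3\le\lambda\le2\Lambda/3$. Let $\xi_x$ be the center of the ball on which the error in (6.5) is smallest. In the fluid part of this ball, the error is a homogeneous Stokes flow with no slip on a smooth cylinder. Local boundary regularity and (6.2) give, for $\kappa\le\tau\le1/8$,
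$$\sum_x\ \sup_{B(\xi_x,2\kappa)\cap\Omega_0}|\Sigma_0|^2\lesssim\tau^2N,\qquad\Sigma_0:=\nabla u_0+(p_0-p_*)I.\tag{6.6}$$

### 6.3. Opening the holes

Let $\Omega=\Omega_0\cup D\cup\bigcup_xB(\xi_x,\kappa)$, and let $u$ be the Stokes velocity in $\Omega$. Put
$$\Gamma_x=\partial D\cap B(\xi_x,\kappa),\qquad\Omega'=\Omega^+\cup\bigcup_x\big(B(\xi_x,1/2)\cap\Omega_0\big).$$
Let $\mathbf n$ be the outer normal of $\Omega_0$. If $v\in H_0^1(\Omega)^d$ and $\operatorname{div}v=0$ in $\Omega_0\setminus\Omega'$, then
$$a(u_0,v)-(f,v)=-\int_{\Omega'}(p_0-p_*)\operatorname{div}v+\sum_x\int_{\Gamma_x}\Sigma_0\mathbf n\cdot v.\tag{6.7}$$
For the part of $v$ near the holes, this is integration by parts. On $\Omega_0$, the remaining part is the sum of a field in $H_0^1(\Omega')^d$ and a divergence-free field in $H_0^1(\Omega_0)^d$, by Bogovskii's theorem on $\Omega'$. The identity holds for both.

The field $v$ vanishes on the wall around each hole, so $\int_{\Gamma_x}|v|\lesssim\kappa^{d/2}\|\nabla v\|_{L^2(B(\xi_x,2\kappa))}$. By (6.6), the last sum in (6.7) is $\lesssim\tau(\kappa^dN)^{1/2}\|\nabla v\|$. Taking $v=u_0-u$ gives
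$$\|\nabla(u-u_0)\|\lesssim\tau(\kappa^dN)^{1/2}.\tag{6.8}$$

We next build a field $v$ that carries unit flux out of $D$ through each hole. Its sources lie in the balls $B(x^{(n)},r_n)$, and its sink is spread uniformly over $\Omega^+$. It is the sum of three parts.

1. Along a pipe of level $j$, take the line current of strength $2^{(d-1)(j-1)}$, mollified at scale $r_j$. Match consecutive levels by Bogovskii's operator in the junction balls. The energy of level $j$ is
$$\lesssim N2^{(d-1)j}\Lambda3^jr_j^{-d-1}=N\Lambda^{d+2}(3/4)^j.$$
Continue in the same way along each leaf, up to a ball of fixed size below $\xi_x$. The total energy is at most $C(\Lambda)N$.
2. Through each hole, take a field of unit flux with gradient $\lesssim(\kappa+|\cdot-\xi_x|)^{-d}$, supported in a double cone with a neck of width $\simeq\kappa$. It ends in a ball of fixed size in $\Omega^+$. The total energy is $\lesssim N\kappa^{-d}$.
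3. In $\Omega^+$, spread the flux by Bogovskii's operator. The energy is $\lesssim N$.

Fix $\kappa\le\tau$ so small that $\|\nabla v\|^2\lesssim N\kappa^{-d}$. We also have
$$\|\operatorname{div}v\|^2\lesssim N\big(\Lambda^d2^{-n}+NL^{-d}\big)=o(N)\qquad(n\to\infty).$$

By (6.1) and (6.5), the mean of $p_0$ on $\Omega^+$ tends to zero as $n\to\infty$. The first term on the right of (6.7) is therefore $-(p_*+o(1))N$. Together with (6.8), this gives
$$|a(u,v)-(f,v)|\ge(p_*-C\tau-o(1))N\ge p_*N/2,$$
provided that $\tau$ was chosen small, depending only on $d$, and $n$ is large.

For every $t$, the left side equals $|a_t(u-u^t,v)|$. For fixed $t$ and large $n$, we have $|v|_t^2\lesssim N\kappa^{-d}$. Hence $|u-u^t|_t^2\gtrsim\kappa^dN$. By (2.1) and (6.1),
$$\varepsilon_d(t)^2\gtrsim\kappa^d\tau^2/\Lambda\qquad\text{for all }t.$$
This contradicts $\varepsilon_d(t)\to0$ and completes the proof of Theorem 2.2. ∎

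## 7. Applications

### 7.1. Discretization without either inf-sup condition

Let $\mathbf V_h\subset\mathbf V$ be any closed subspace. As in [3, section 6], we run the UM with $\mathbf V_h$ in place of $\mathbf V$ and update the pressure at the continuous level. Denote the velocities by $u_{h,k}$.

**Corollary 7.1.** *Let $0<\alpha\le1$, $k\ge2$, and $t=\alpha(k-1)$. On every bounded open set,*
$$\|\nabla(u-u_{h,k})\|\le2\varepsilon_d(t)|\Omega|^{1/d}\|f\|+(2+\sqrt t)\inf_{v\in\mathbf V_h}\|\nabla(u-v)\|.$$

*Proof.* Let $\Pi$ be the $a$-orthogonal projection onto $\mathbf V_h$, and let $E=(I-\alpha\Pi T)^{k-1}$ on $\mathbf V_h$. For $v\in\mathbf V_h$, the spectral theorem gives
$$\|\nabla Ev\|\le\|\nabla v\|,\qquad\sqrt t\,\|\operatorname{div}Ev\|\le\|\nabla v\|,\qquad\|\nabla(v-Ev)\|\le\sqrt t\,\|\operatorname{div}v\|.$$
Since $u_{h,k}=E\Pi u^0$ and $u^0=u^t+tTu^t$, we have
$$u_{h,k}-u=tE\Pi Tu^t+E\Pi(u^t-v)+(Ev-v)+(v-u).$$
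By duality, the first term has norm at most $\sqrt t\,\|\operatorname{div}u^t\|\le|u-u^t|_t$. Now use (2.1) and $\|\operatorname{div}v\|\le\|\nabla(u-v)\|$. ∎

For $d\le3$, a target accuracy thus determines a number of steps and a tolerance for the approximation of $u$. Neither depends on the shape of $\Omega$ or on a stability property of $\mathbf V_h$.

### 7.2. Brinkman's law for arbitrary obstacles

Stokes flow past many small obstacles is known to converge to a Brinkman flow under hypotheses on the obstacles or on their correctors [1, 12, 15]. For coercive systems no such hypotheses are needed. We use the following result of [5]; see also [7].

*Let $\Omega_n$ be open subsets of a bounded open set $D$. There are a subsequence and a Borel measure $\mu\ge0$, vanishing on sets of zero capacity, with the following property. For each $t\in\mathbb N$, the forms $|v|_t^2$ on $H_0^1(\Omega_n)^d$ $\Gamma$-converge, in the weak topology of $H_0^1(D)^d$, to*
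$$|v|_t^2+\int_DM_tv\cdot v\,d\mu,\tag{7.1}$$
*where $M_t$ is a bounded and uniformly positive definite matrix function.*

Here functions are identified with their quasi-continuous representatives, and a diagonal argument gives one subsequence for all $t$. Theorem 2.2 lets us pass to the incompressible case.

**Theorem 7.2.** *Let $d\le3$, let $\Omega_n\subset D$ be arbitrary open sets, and pass to the subsequence above. Put $\mathcal M(x,\xi)=\sup_tM_t(x)\xi\cdot\xi\in[0,\infty]$. For every $f\in L^2(D)^d$, the Stokes velocities in $\Omega_n$ converge weakly in $H_0^1(D)^d$ to the unique minimizer of*
$$\|\nabla v\|^2+\int_D\mathcal M(x,v(x))\,d\mu-2(f,v)$$
*over the divergence-free fields $v\in H_0^1(D)^d$.*

*Proof.* Let $t'>t$ and $v\in H_0^1(D)^d\cap L^2(\mu)^d$. Take a recovery sequence for $t'$ and use the weak lower semicontinuity of $\|\operatorname{div}\cdot\|$. This gives $\int M_{t'}v\cdot v\,d\mu\ge\int M_tv\cdot v\,d\mu$. Applying this to $\zeta v$ for all smooth $\zeta$ shows that $M_tv\cdot v$ increases with $t$, $\mu$-almost everywhere.

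By monotone convergence, the forms (7.1) increase to $\|\nabla v\|^2+\int\mathcal M(x,v)\,d\mu$ if $\operatorname{div}v=0$, and to $+\infty$ otherwise. They are equicoercive and weakly lower semicontinuous. Hence the corresponding minimizers $w^t$ converge weakly to the minimizer $w$ in the statement.

For fixed $t$, the penalized velocities in $\Omega_n$ converge weakly to $w^t$. By (2.1), they differ from the Stokes velocities by at most $\varepsilon_d(t)|D|^{1/d}\|f\|$, uniformly in $n$. Let $n\to\infty$ and then $t\to\infty$. ∎

The limiting drag is therefore local in the velocity for every sequence of obstacles in dimensions two and three. We do not claim that $\mathcal M$ is finite.

## 8. Conclusion

The analysis in [3] shows that Uzawa algorithms do not need the discrete LBB condition. For the Stokes velocity with square integrable force, we have shown that in dimensions two and three they do not need the continuous one either, if uniform convergence is required in place of a uniform contraction factor. From dimension four on, no such uniformity holds.

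The proof of Theorem 5.3 is constructive, but its repeated choice of scales gives an extremely slow rate. The true decay of $\varepsilon_2(t)$ and $\varepsilon_3(t)$ remains open.
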